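# How Far Must the Traveling Bandit Go? Sharp Movement Thresholds for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much movement Bayesian Optimization (BO) needs on $[0,1]^d$, $d\ge2$. Chen and Al Kontar obtained near-optimal regret over $T$ experiments with movement $\tilde O(T^{1-1/d})$. For the squared exponential kernel, we prove that the necessary and sufficient movement is $\Theta((\log T)^{d-1}/(\log\log T)^{d-2})$. Smaller budgets show a phase transition. Constant total movement already gives regret $T^{2/3+o(1)}$, and the exponent falls below $2/3$ exactly when the budget reaches the order $(\log T/\log\log T)^{d-1}$. For Matérn kernels, we find the minimax regret under every movement budget up to constant factors. The lower bounds apply to all adaptive policies.

## 1 Introduction

BO optimizes an unknown function through a sequence of noisy experiments. When an experiment requires relocating a sensor or retuning a machine, the distance between consecutive designs becomes a cost of its own.

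Chen and Al Kontar (2024) control this cost by routing each batch of a batched algorithm along a Traveling Salesman Problem (TSP) path. Their Theorem 5 bounds the length of such a path. Their resulting guarantee for BO (Corollary 9) combines regret $\tilde O(\sqrt{\gamma_TT})$ with movement $\tilde O(T^{1-1/d})$, where $\gamma_T$ is the maximum information gain. They ask whether the dependence of movement on dimension can be reduced.

Their path bound is tight for arbitrary points, but a policy chooses its points. The real question is therefore which destinations cannot be avoided. For a rough function, an unvisited region may hide a peak. For the squared exponential (SE) kernel, the function is analytic, so observations in one region carry information about every other region. A policy can then replace travel by extrapolation, and a lower bound must account for this.

Let $R^*(T,C)$ be the minimax regret with movement budget $C$. Let $\rho$ be the distance from the starting point to the farthest design, and put $n=\log T/\log\log T$. For the SE kernel we prove the following.

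| Movement budget $C$ | Minimax regret |
|---|---|
| constant, below $\rho$ | $\Theta(T)$ |
| constant, above $\rho$ | $T^{2/3}e^{\Theta(n)}$ |
| growing, but $o(n^{d-1})$ | $T^{2/3+o(1)}$ |
| $\Theta(n^{d-1})$ | exponent strictly between $1/2$ and $2/3$ |
| $\omega(n^{d-1})$ | $T^{1/2+o(1)}$ |
| a large multiple of $n^{d-1}\log\log T$ | $\tilde O(\sqrt{\gamma_TT})$; no smaller order suffices |

Our contributions are these. (1) We establish the phase diagram above (Theorem 10). (2) We replace the movement guarantee $\tilde O(T^{1-1/d})$ by its exact order (Corollary 11). In the plane, for example, $\tilde O(\sqrt T)$ becomes $\Theta(\log T)$. (3) For every Matérn smoothness $\nu>0$ we prove (Theorem 12)
$$R^*(T,C)=\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T(1+C)^{-\frac{\nu}{d-1}}\Big),$$
so movement of order $T^{(d-1)/(2\nu+d)}$ is necessary and sufficient for optimal regret. (4) The same argument settles stochastic Lipschitz bandits on the cube.

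## 2 Related Work

**BO with Movement Costs.** The closest work is Chen and Al Kontar (2024), whose idea of touring each batch we keep. Calandriello et al. (2022) evaluate a few candidates repeatedly, obtaining $\tilde O(\gamma_T)$ switches with regret $\tilde O(\gamma_T\sqrt T)$. Choi et al. (2026) bound the travel of a movable antenna through its number of target changes. Dorn et al. (2026) give a Matérn lower bound under a switching penalty. Switch counts do not determine travel: one of our policies makes unboundedly many switches along a path of bounded length. Koren et al. (2017) treat metric movement against adversarial losses.

**Batched Algorithms.** We use the batch schedule of Perchet et al. (2016) and Gao et al. (2019). Li and Scarlett (2022) brought such schedules to kernels, and Camilleri et al. (2021) based kernel elimination on optimal designs. Ma et al. (2026) prove lower bounds for adaptively chosen batches. These do not bound movement, since a slowly moving policy may adapt after every observation. For finitely many independent arms, Simchi-Levi and Xu (2023) show that low regret forces repeated sweeps through the arms. Our lower bound follows that idea, and adds a construction that controls what an analytic function reveals from afar.

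Without movement costs, Scarlett et al. (2017) give lower bounds for both kernels. Ma and Scarlett (2026) give bounds that match for Matérn $\nu<2$, and differ by $\sqrt{\log T}$ for larger $\nu$ and for SE.

**Short Paths and Extrapolation.** The Euclidean path bound is due to Few (1955). Sampling along trajectories is studied by Unnikrishnan and Vetterli (2013), and noisy analytic extrapolation by Demanet and Townsend (2019). Our constant-movement policy is motivated by the classical fact that very thin Cantor sets can have positive logarithmic capacity (Ransford, 1995).

## 3 Setting the Stage

### 3.1 Problem Setup

Let $M=[0,1]^d$, $d\ge2$, with Euclidean distance. The traveler starts at $x_0\in M$ and knows $T$. In round $t$ it chooses $x_t$ and sees $y_t=f(x_t)+\varepsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise. The function satisfies $\|f\|_k\le B$ in the reproducing kernel Hilbert space (RKHS) of a kernel with $k(x,x)=1$. Regret and movement are
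$$R_T=\sum_{t=1}^T\big(\max_M f-f(x_t)\big),\qquad C_T=\sum_{t=1}^T\|x_t-x_{t-1}\|.$$
Taking the infimum over all randomized adaptive policies, define
$$R^*(T,C)=\inf\Big\{\sup_f\mathbb E_fR_T:\ \sup_f\mathbb E_fC_T\le C\Big\}.$$
Our policies meet their budgets on every sample path.

### 3.2 Asymptotic Notations

Constants may depend on $d,k,B,\sigma$, and $T$ is large. The notation $\tilde O$ hides powers of $\log T$ whose exponents do not depend on $d$. Throughout,
$$n=\frac{\log T}{\log\log T},\qquad \rho=\max_{x\in M}\|x-x_0\|.$$
Note that $n^n=T^{1+o(1)}$ and $e^{O(n)}=T^{o(1)}$.

Let $\mathcal P_N$ be the polynomials of degree less than $N$ in each variable. We write $|p|_1,|p|_2$ for the norms of the coefficient vector of $p$, and $\|\cdot\|_\infty$ for the supremum norm on $M$. The norm $|\cdot|_1$ is submultiplicative and dominates $\|\cdot\|_\infty$.

### 3.3 Kernels

For the SE kernel $k(x,x')=e^{-\|x-x'\|^2/(2\ell^2)}$, put $w(x)=e^{-\|x\|^2/(2\ell^2)}$. Its RKHS consists of the functions
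$$f=w\sum_\alpha c_\alpha x^\alpha,\qquad \|f\|_k^2=\sum_\alpha c_\alpha^2\,\alpha!\,\ell^{2|\alpha|}<\infty \tag{1}$$
(Steinwart et al., 2006). The Matérn-$\nu$ RKHS is the restriction to $M$ of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2004).

Taking suprema over Gram matrices $\mathbf K$ of at most $T$ designs, with repetitions allowed, let
$$\gamma_T=\sup\tfrac12\log\det(I+\mathbf K),\qquad D_T=\sup\operatorname{tr}\big(\mathbf K(I+\mathbf K)^{-1}\big)\le2\gamma_T.$$
For SE, $D_T=O(n^d)$ and $\gamma_T=\Theta(n^d\log T)$ (Janz et al., 2026).

Fix a finite grid $X\subset M$ such that every $x\in M$ has an $x'\in X$ with $\|k(x,\cdot)-k(x',\cdot)\|_k\le1/T$. We can take $\log|X|=O(\log T)$. Competing only with $X$ changes the regret by at most $B$.

We need two standard approximation facts.

**Lemma 1.** *Let $\|f\|_k\le B$.*

*(a) For SE and $N\ge4$, some $p\in\mathcal P_N$ satisfies $\|f-p\|_\infty\le2Be^{dN/\ell^2}N^{-N/2}$.*

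*(b) For Matérn-$\nu$, there is a constant $L$ such that, on every cube of side $h\le1$ in $M$, $f$ is within $Lh^\nu$ of a polynomial of total degree at most $\lfloor\nu\rfloor$.*

*Proof.* (a) For $x\in M$, (1) and Cauchy–Schwarz show that $\zeta\mapsto f(\zeta x)$ is entire and bounded by $Be^{d|\zeta|^2/\ell^2}$. Its $j$th Taylor coefficient is a homogeneous polynomial of degree $j$ in $x$. Cauchy's estimate on $|\zeta|=\sqrt N$ bounds it by $Be^{dN/\ell^2}N^{-j/2}$. Sum over $j\ge N$.

(b) Extend $f$ to $\mathbb R^d$, let $\mathcal Ff$ be its Fourier transform, and put $r=\lfloor\nu\rfloor+1$. Cauchy–Schwarz gives
$$\int_{\|\omega\|>1/h}|\mathcal Ff|=O(h^\nu),\qquad\int_{\|\omega\|\le1/h}\|\omega\|^r|\mathcal Ff|=O(h^{\nu-r}).$$
Discard the high frequencies and expand the rest to degree $r-1$. ∎

### 3.4 Tours and Spanners

From any starting point, any $m\ge1$ points of $M$ can be visited along a path of length
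$$O(m^{1-1/d}) \tag{2}$$
(Few, 1955). To *sample a set $r$ times* means to follow such a path and take $r$ consecutive fresh observations at each point. Their mean at $z$ is $\bar y(z)$.

The next lemma is the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma 2.** *Let $W$ be a finite-dimensional space of functions and $A$ a finite set. There are $m\le\dim W$ points $z_i\in A$ and functions $a_i:A\to[-1,1]$ with the following property. If $g$ is within $\epsilon$ of a member of $W$ on $A$, then*
$$\Big|g(x)-\sum_ia_i(x)g(z_i)\Big|\le(m+1)\epsilon\qquad(x\in A).$$

*Proof.* Take a basis $u_1,\dots,u_m$ of $W|_A$ and points maximizing $|\det(u_j(z_i))|$. Cramer's rule gives coefficients $|a_i|\le1$ that reproduce $W|_A$ exactly. The triangle inequality finishes the proof. ∎

## 4 Three Policies: Visit Less and Infer More

### 4.1 Batches with Few Destinations

The first policy combines batched elimination, optimal design and repeated evaluation.

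**Algorithm 1** (input: number of batches $b$). Put $m=\lfloor2D_T\rfloor+1$, $a=(T/m)^{1/(2-2^{1-b})}$ and $A_1=X$. For $i=1,\dots,b$, until time runs out:

1. Set $r_i=\lceil a^{2-2^{1-i}}\rceil$. Choose $m$ points of $A_i$, with repetitions allowed, whose Gram matrix maximizes $\det(I+r_i\mathbf K)$.
2. Sample them $r_i$ times. Let $\mu_i$ be the kernel ridge estimate with regularizer $1$ from this batch alone.
3. Set $A_{i+1}=\{x\in A_i:\mu_i(x)\ge\max_{A_i}\mu_i-2\beta/\sqrt{r_i}\}$, where $\beta=B+\sigma\sqrt{2\log(2b|X|T)}$.

### 4.2 Surveying from a Cantor Set

For the SE kernel, let $N=2^s$ be the power of two in $[2n,4n)$. Fix $\delta\in(0,1]$, put $\theta=2^{-d-1}$, and define
$$S=\Big\{\sum_{i=1}^s\omega_i\theta^i:\omega\in\{0,1\}^s\Big\},\qquad Z=\prod_{j=1}^d(x_{0,j}\pm\delta S).$$
Since $S\subset[0,1/7]$, one sign can be chosen in each coordinate so that $Z\subset M$. An *$r$-survey* takes $r$ observations at each point of $Z$, along a shortest tour. It returns the polynomial $\hat f\in\mathcal P_N$ interpolating the means. Lemma 4 will bound its error by $\Gamma/\sqrt r$ for a known $\Gamma=e^{O(n)}$.

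A survey followed by a commitment gives the exponent $2/3$. To improve on this cheaply, observe that near-optimal designs are approximate zeros of a low-degree polynomial $p$. Multiples of $p$ hardly matter there. We therefore need to estimate the survey error only modulo $p$, which takes few destinations.

**Algorithm 2** (input: $\eta\in(0,1/4]$). Put $\delta=1$, $q=\lceil\eta n\rceil$, $r=\lceil T^{2/3-\eta/6}\rceil$ and $\epsilon=\Gamma/\sqrt r$.

1. Run an $r$-survey, and set $\hat\Delta=\max_M\hat f-\hat f$.
2. If $\|\hat\Delta\|_\infty\le T^{-\eta/4}$, run a $\lceil T^{2/3+\eta/6}\rceil$-survey and stay at a maximizer of its output until time $T$.
3. Otherwise, let $p$ be a best uniform approximation of $\hat\Delta$ in $\mathcal P_q$. Let $W$ be the orthogonal complement of $p\mathcal P_{N-q}$ in $\mathcal P_N$, for the coefficient inner product. Put $A=\{x\in X:\hat\Delta(x)\le3\epsilon\}$.
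4. Sample the spanner of $(W,A)$ $\lceil T^{3/4}\rceil$ times. Then stay at a maximizer over $A$ of
$$\hat f(x)+\sum_ia_i(x)\big(\bar y(z_i)-\hat f(z_i)\big).$$

### 4.3 Successive Elimination on Dyadic Cubes

For Matérn kernels we use local polynomials, as do Liu et al. (2021). The elimination threshold comes from a variant of median elimination (Even-Dar et al., 2006), whose successive tours shrink geometrically.

Let $W_\nu$ be the polynomials of total degree at most $\lfloor\nu\rfloor$. Put $m_0=\dim W_\nu$ and $\epsilon_j=(m_0+1)L2^{-j\nu}$.

**Algorithm 3** (input: depth $J$). Put $A_0=X$. For $j=0,\dots,J$, with $N_j=\lceil2^{2\nu j+J-j}\rceil$:

1. Partition $M$ into the $2^{jd}$ dyadic cubes of side $2^{-j}$. Take a spanner of $(W_\nu,A_j\cap Q)$ in each cube $Q$ meeting $A_j$, and sample the union $N_j$ times. On $A_j\cap Q$, set $\hat f_j=\sum_ia_i\bar y(z_i)$ and let $u_Q$ maximize it.
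2. Hold a tournament among the $u_Q$. In round $i=1,2,\dots$, sample the survivors $i^4N_j$ times and keep the empirically better half, rounded up. Stop when one point $\hat x_j$ remains.
3. Sample $\hat x_j$ another $N_j$ times, and call the mean $\tau_j$. Set
$$A_{j+1}=\{\hat x_j\}\cup\{x\in A_j:\hat f_j(x)\ge\tau_j-2\epsilon_j\}.$$

After phase $J$, stay at $\hat x_J$.

## 5 Theoretical Results: What Each Unit of Travel Buys

We first analyze the policies, then develop the lower-bound tool, and finally combine the two.

### 5.1 Guarantees for the Policies

**Proposition 3.** *If $m\le T$, Algorithm 1 satisfies*
$$C_T=O(b\,m^{1-1/d}),\qquad\mathbb ER_T=O\big(b\beta\sqrt{mT}\;T^{2^{-b}}\big).$$

*Proof.* The movement bound is (2). Since $mr_b\ge T$, the batches exhaust the horizon.

Consider a completed batch with points $z_1,\dots,z_m$ and $r=r_i$, so that $rm\le T$. We use the exchange argument for D-optimal designs (see Madan et al., 2019). Work in the span of the features $\phi(x)=k(x,\cdot)$, $x\in X$, and set
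$$V=I+r\sum_j\phi(z_j)\phi(z_j)^\top,\qquad h_j=r\,\phi(z_j)^\top V^{-1}\phi(z_j).$$
As $\sum_jh_j\le D_T\le m/2$, some $h_j\le1/2$. Let $V_-=V-r\phi(z_j)\phi(z_j)^\top$. Replacing $z_j$ by $x\in A_i$ cannot increase $\det V$. The determinant lemma and the Sherman–Morrison formula therefore give
$$r\,\phi(x)^\top V^{-1}\phi(x)\le r\,\phi(x)^\top V_-^{-1}\phi(x)\le r\,\phi(z_j)^\top V_-^{-1}\phi(z_j)=\frac{h_j}{1-h_j}\le1.$$

Summing over the rounds $t$ of the batch,
$$\mu_i(x)-f(x)=-\langle V^{-1}\phi(x),f\rangle_k+\sum_t\phi(x)^\top V^{-1}\phi(x_t)\,\varepsilon_t.$$
The first term has size at most $B/\sqrt r$. The weights in the second are fixed before the batch, and their squares sum to at most $1/r$. Thus, with probability at least $1-1/T$, every completed batch has $|\mu_i-f|\le\beta/\sqrt{r_i}$ on $A_i$.

On this event the best grid point survives, and every point of $A_{i+1}$ is within $4\beta/\sqrt{r_i}$ of it in value. Batch $i+1$ costs at most $4\beta mr_{i+1}/\sqrt{r_i}\le8\beta ma$, and the first batch costs at most $4Bma$. Finally,
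$$ma=\sqrt{mT}\,(T/m)^{1/(2^{b+1}-2)}\le\sqrt{mT}\;T^{2^{-b}}.\qquad∎$$

**Lemma 4.** *Fix $\delta$ and use the SE kernel.*

*(a) There is a closed tour from $x_0$ through $Z$ of length at most $2\sqrt d\,\delta$.*

*(b) Every $g\in\mathcal P_N$ satisfies $|g|_1\le e^{O(N)}\max_Z|g|$.*

*(c) There is $1\le\Gamma\le e^{O(n)}$ such that, for $1\le r\le T$, an $r$-survey has $\|\hat f-f\|_\infty\le\Gamma/\sqrt r$ with probability at least $1-1/T$.*

*Proof.* (a) Truncating every coordinate after $i$ digits gives $2^{di}$ points. Each is within $\sqrt d\,\delta\theta^i$ of its truncation after $i-1$ digits. These links form a tree rooted at $x_0$, of length at most $\sqrt d\,\delta\sum_{i\ge1}(2^d\theta)^i=\sqrt d\,\delta$. Traverse each edge twice.

(b) Fix $t\in S$. Exactly $N2^{-i}$ elements of $S$ first differ from $t$ in digit $i$. Each is at distance at least $\theta^i-\theta^{i+1}/(1-\theta)\ge\theta^i/2$ from $t$. Since $\sum_i i2^{-i}\le2$,
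$$\prod_{t'\in S\setminus\{t\}}\delta|t-t'|\ge\prod_{i=1}^s(\delta\theta^i/2)^{N2^{-i}}\ge(\delta\theta^2/2)^N.$$
This bounds the denominator of each univariate Lagrange polynomial. Its numerator has $|\cdot|_1\le2^N$. Hence each of the $N^d$ tensor Lagrange polynomials has $|\cdot|_1\le(4/(\delta\theta^2))^{dN}$, which proves (b).

(c) Lemma 1(a) gives $p_f\in\mathcal P_N$ with $\|f-p_f\|_\infty\le T^{-1+o(1)}$. With probability at least $1-1/T$, all sample means have error at most $\sigma\sqrt{2\log(2N^dT)/r}$. Apply (b) to $\hat f-p_f$. ∎

**Proposition 5.** *For the SE kernel and fixed $\eta\in(0,1/4]$, Algorithm 2 satisfies, for large $T$,*
$$C_T\le c\,\eta^{1-1/d}n^{d-1},\qquad\mathbb ER_T\le T^{2/3-\eta/12+o(1)},$$
*where $c$ does not depend on $\eta$.*

*Proof.* In step 3 we have $p\ne0$, because the constant $\|\hat\Delta\|_\infty/2$ approximates $\hat\Delta\ge0$ better than zero does. Hence
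$$\dim W=N^d-(N-q)^d\le dqN^{d-1}=O(\eta n^d).$$
The movement bound follows from (2) and Lemma 4(a).

Survey failures add $O(1)$ to the expected regret, so suppose the surveys succeed. Note that $\epsilon=T^{-1/3+\eta/12+o(1)}\le T^{-\eta/2}$. Step 1 costs at most $T^{2/3-\eta/6+o(1)}$.

If step 2 is used, every design has gap $O(T^{-\eta/4})$. The second survey costs at most $T^{2/3+\eta/6-\eta/4+o(1)}$ and has error at most $T^{-1/3-\eta/12+o(1)}$. This proves the claim in that case.

Otherwise, $A$ contains the best grid point, and all its points have gap at most $5\epsilon$. Lemma 1(a) at degree $q$ gives $\|p-\hat\Delta\|_\infty\le T^{-\eta/2+o(1)}$. Consequently
$$\|p\|_\infty\ge\tfrac12T^{-\eta/4},\qquad\max_A|p|\le T^{-\eta/2+o(1)}. \tag{3}$$
Take $p_f$ as in Lemma 4 and put $g=p_f-\hat f$, so $\|g\|_\infty\le2\epsilon$. Decompose $g=ph+u$ with $h\in\mathcal P_{N-q}$ and $u\in W$. Orthogonality gives $|ph|_2\le|g|_2$.

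The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(P)\le|P|_2$ and $|P|_1\le2^{\sum_i\deg_{x_i}P}\,\mathsf M(P)$ (Mahler, 1962). Together with Lemma 4(b), this yields
$$\|p\|_\infty\|h\|_\infty\le|p|_1|h|_1\le2^{dN}|ph|_2\le e^{O(N)}\epsilon.$$
By (3), $|ph|\le T^{-\eta/4+o(1)}\epsilon$ on $A$. So $f-\hat f$ is within $T^{-1/3-\eta/6+o(1)}$ of $u$ on $A$.

By Lemma 2, the estimate in step 4 has expected uniform error on $A$ at most
$$T^{-1/3-\eta/6+o(1)}+T^{-3/8+o(1)}\le T^{-1/3-\eta/12+o(1)}.$$
The commitment costs at most $2T$ times this, plus $B$. Sampling the spanner costs only $T^{3/4+o(1)}\epsilon\le\sqrt T$. ∎

**Proposition 6.** *For the Matérn-$\nu$ kernel, Algorithm 3 satisfies*
$$C_T=O(2^{J(d-1)}),\qquad\mathbb ER_T=O\big(2^{J(\nu+d)}+T2^{-J\nu}\big).$$

*Proof.* Let all phases finish even if they pass time $T$; this only increases both costs. Tournament round $i$ of phase $j$ has at most $2^{jd-i+1}$ points. By (2) and $d\ge2$, phase $j$ moves $O(2^{j(d-1)})$. Summing over $j$ proves the movement bound.

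Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, with $p$ fixed. Given the past, a mean of $r$ fresh noises has norm $O(r^{-1/2})$.

*Local errors.* In phase $j$, let $\xi_Q$ be the sum of the absolute errors of the spanner means in $Q$, or zero if $Q$ misses $A_j$. Given the earlier phases, its norm is $O(N_j^{-1/2})$. Lemmas 1(b) and 2 give
$$|\hat f_j-f|\le\epsilon_j+\xi_Q\quad\text{on }A_j\cap Q. \tag{4}$$

*The tournament.* Consider round $i$, with participants $E$, errors $\zeta_u$ of the means, and best participant $u^*$. If $u^*$ is dropped, each survivor $u$ has $f(u^*)-f(u)\le|\zeta_{u^*}|+|\zeta_u|$. Averaging over the survivors, the best value falls by at most
$$|\zeta_{u^*}|+\frac2{|E|}\sum_{u\in E}|\zeta_u|.$$
This has norm $O(i^{-2}N_j^{-1/2})$. Hence $Y_j=\max_Qf(u_Q)-f(\hat x_j)$ has norm $O(N_j^{-1/2})$.

*Loss through elimination.* Let $x_j^*$ maximize $f$ on $A_j$, with value $F_j$ and cube $Q^*$. These are determined before phase $j$. Put $\Xi_j=2\xi_{Q^*}+Y_j+|\tau_j-f(\hat x_j)|$, so that
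$$\|\Xi_j\|_p=O(\epsilon_j2^{-(J-j)/2}).$$
From (4) and $f(\hat x_j)\le F_j$,
$$\min\{f(\hat x_j),\tau_j\}\ge F_j-2\epsilon_j-\Xi_j,\qquad\hat f_j(x_j^*)\ge\tau_j-\epsilon_j-\Xi_j. \tag{5}$$
If $\Xi_j\le\epsilon_j$, then $x_j^*$ survives. Otherwise $F_j-F_{j+1}\le3\Xi_j$, since $\hat x_j$ survives. In both cases,
$$0\le F_j-F_{j+1}\le3\epsilon_j(\Xi_j/\epsilon_j)^{2\nu+2}.$$
Taking $p=4\nu+4$ gives $\|F_j-F_{j+1}\|_2=O(\epsilon_J2^{-(J-j)})$. Thus $\|F_0-F_j\|_2=O(\epsilon_J)$ for every $j$.

*Regret.* By (4) and (5), every $x\in A_{j+1}$ in a level-$j$ cube $Q$ satisfies
$$F_0-f(x)\le(F_0-F_j)+5\epsilon_j+\Xi_j+\xi_Q.$$
Let $G_{j,Q}=\max_{A_j\cap Q}(F_0-f)$, with value zero for an empty set. Applying the last bound to the parent of $Q$ gives $\|G_{j,Q}\|_2=O(\epsilon_j)$. For $j=0$ this follows from $|f|\le B$.

Step 1 therefore has expected regret $O(N_j2^{jd}\epsilon_j)$ relative to $F_0$. So does step 3, by (5). By Cauchy–Schwarz, tournament round $i$ has expected regret at most
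$$i^4N_j\,2^{(jd-i+1)/2}\;\mathbb E\Big(\sum_QG_{j,Q}^2\Big)^{1/2}=O\big(i^42^{-i/2}N_j2^{jd}\epsilon_j\big).$$
Phase $j$ thus costs $O(2^{j(\nu+d)+J-j})$, and these terms sum to $O(2^{J(\nu+d)})$. By (5), staying at $\hat x_J$ costs $O(T\epsilon_J)$. ∎

### 5.2 Functions That Force Travel

For an integer $q\ge2$ and $z\in\{1/q,2/q,\dots,1\}^d$, define the cell
$$U_z=\{x\in M:\max_i|x_i-z_i|<1/(4q)\}.$$
Distinct cells are at distance at least $1/(2q)$.

**Definition 7 (Hard Family).** Functions $f_0$ and $(g_z)_z$ form a *hard family* with parameters $(q,H,\Lambda,\Delta_0)$ if, for every $z$:

1. $f_0\le0$, $f_0(z)=0$ and $g_z(z)=1$;
2. $g_z^2\le H$ on $U_z$, and $g_z^2\le\Lambda|f_0|$ outside $U_z$;
3. $\|f_0\|_k\le B/2$, $\Delta_0\|g_z\|_k\le B/2$ and $\Lambda\Delta_0\le2$.

The second condition makes the traveler pay in regret for whatever it learns about a cell from outside.

**Lemma 8.** *Take a hard family, a number $R>0$, and a policy with $\sup_f\mathbb E_fR_T\le R$. Suppose integers $0\le s<s'\le T$ and a number $0<\Delta\le\Delta_0$ satisfy*
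$$\Delta^2(Hs+\Lambda R)\le\sigma^2/4,\qquad(s'-s)\Delta\ge8R.$$
*Then, under $f_0$, the expected movement in rounds $s+1,\dots,s'$ is at least $q^{d-1}/8$.*

*Proof.* Fix $z$. Let $\mathbb P_0$ and $\mathbb P_z$ be the laws under $f_0$ and $f_z=f_0+\Delta g_z$, both of which have norm at most $B$. Let $E$ be the event that no design in rounds $s+1,\dots,s'$ lies in $U_z$.

We have $f_z(z)=\Delta$, while outside $U_z$,
$$f_z\le-|f_0|+\Delta\sqrt{\Lambda|f_0|}\le\Lambda\Delta^2/4\le\Delta/2.$$
Hence $R\ge\mathbb P_z(E)(s'-s)\Delta/2$, and $\mathbb P_z(E)\le1/4$.

Define a hybrid law $\mathbb Q$. Its observation mean is $f_0(x_t)$ when $t>s$ and $x_t\in U_z$, and $f_z(x_t)$ otherwise. On $E$ it agrees with $\mathbb P_z$ through time $s'$, so $\mathbb Q(E)=\mathbb P_z(E)$. The regret under $f_0$ is $\sum_t|f_0(x_t)|$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)=\frac{\Delta^2}{2\sigma^2}\,\mathbb E_0\sum_tg_z(x_t)^2\,\mathbf 1\{t\le s\text{ or }x_t\notin U_z\}\le\frac{\Delta^2(Hs+\Lambda R)}{2\sigma^2}\le\frac18.$$
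Pinsker's inequality yields $\mathbb P_0(E)\le1/2$.

Thus at least $q^d/2$ cells are visited in expectation during these rounds. The expected movement is at least $(q^d/2-1)/(2q)\ge q^{d-1}/8$. ∎

Taking $s=0$ and $s'=T$ shows that, whenever $C<q^{d-1}/8$ and $0<\Delta\le\Delta_0$,
$$R^*(T,C)\ge\min\Big\{\frac{\sigma^2}{4\Lambda\Delta^2},\ \frac{T\Delta}8\Big\}. \tag{6}$$
The first term is read as $+\infty$ if $\Lambda=0$.

**Lemma 9.** *For the SE kernel there is a constant $\kappa\ge1$ such that, for all integers $q\ge2$ and $K\ge0$, a hard family exists with*
$$H=\kappa q^d,\qquad\Lambda=q^{\kappa q}e^{-K/(8dq^2)},\qquad\Delta_0=(q+K)^{-\kappa(q+K)}.$$

*Proof.* With indices in $\{1,\dots,q\}$, put
$$P(t)=\prod_i(qt-i),\qquad L_j(t)=\prod_{i\ne j}\frac{qt-i}{j-i}.$$
Define
$$f_0(x)=-a\,w(x)\sum_{i=1}^dP(x_i)^2,\qquad g_z(x)=\frac{w(x)}{w(z)}\Big(1-\frac{\|x-z\|^2}d\Big)^K\prod_{i=1}^dL_{qz_i}(x_i),$$
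where $a>0$ makes $\|f_0\|_k=B/2$. Condition 1 is immediate. On $M$, the weight $w$ lies between a positive constant and $1$.

By (1), a polynomial $p$ of total degree at most $D$ has $\|wp\|_k\le\max(1,\ell)^D\sqrt{D!}\,|p|_1$. Also $|P|_1,|L_j|_1\le(2q)^q$, and $1-\|x-z\|^2/d$ has $|\cdot|_1\le5$. Therefore
$$a\ge q^{-O(q)},\qquad\|g_z\|_k\le(q+K)^{O(q+K)}.$$

If $|qt-j|<1/4$, then
$$|L_j(t)|\le\prod_{i\ne j}\Big(1+\frac1{4|i-j|}\Big)\le e^{(1+\log q)/2}=\sqrt{eq}.$$
Thus $g_z^2=O(q^d)$ on $U_z$.

Outside $U_z$, some coordinate has $|qx_i-qz_i|\ge1/4$, and so $|L_{qz_i}(x_i)|\le4|P(x_i)|$. Each other Lagrange factor has size at most $(2q)^q$. The $K$th power lies in $[0,e^{-K/(16dq^2)}]$. Hence
$$g_z(x)^2\le q^{O(q)}e^{-K/(8dq^2)}P(x_i)^2\le q^{O(q)}e^{-K/(8dq^2)}|f_0(x)|.$$
A sufficiently large $\kappa$ gives conditions 2 and 3, with $\Lambda\Delta_0\le1$. ∎

### 5.3 Minimax Guarantees

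#### 5.3.1 Theory for the Squared Exponential Kernel

**Theorem 10.** *Use the SE kernel and write $v=C/n^{d-1}$. There are constants $c_1,c_2>0$ such that the following hold.*

*(a) For fixed $C<\rho$, $R^*(T,C)=\Theta(T)$. For fixed $C>\rho$, $R^*(T,C)=T^{2/3}e^{\Theta(n)}$. Here the implied constants may depend on $C$ and $\rho$.*

*(b) If $\liminf C>\rho$ and $v\to0$, then $R^*(T,C)=T^{2/3+o(1)}$. For fixed $v\in(0,1]$,*
$$T^{\frac23-c_1v^{1/(d-1)}-o(1)}\le R^*(T,C)\le T^{\frac23-c_2v^{d/(d-1)}+o(1)}.$$

*(c) For all large $T$ and all $C\ge0$,*
$$(\log T)^{-d}\;T^{\frac12+2^{-4-c_1v}}\le R^*(T,C)\le(\log T)^d\;T^{\frac12+2^{1-c_2v}}.$$

*Proof.* **(a)** Let $C<\rho$, and take $f=Bk(\cdot,z)$ with $\|z-x_0\|=\rho$. By Markov's inequality, $C_T\le(C+\rho)/2$ with probability bounded away from zero. On this event every design is at least $(\rho-C)/2$ from $z$, so the regret is $\Omega(T)$. It never exceeds $2BT$.

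Let $C>\rho$, and choose $\delta$ with $2\sqrt d\,\delta\le C-\rho$. Run an $r$-survey with $r=\lceil T^{2/3}\rceil$, then stay at a maximizer of $\hat f$. By Lemma 4, the movement is at most $C$, and the expected regret is at most
$$2BN^dr+2T\Gamma/\sqrt r+2B=T^{2/3}e^{O(n)}.$$

For the converse, fix $q\ge2$ with $q^{d-1}>8C$, and use Lemma 9 with $K=\lfloor n/(8\kappa)\rfloor$. Then $\Lambda=e^{-\Theta(n)}$ and $\Delta_0=T^{-1/8+o(1)}$. The choice $\Delta=(\Lambda T)^{-1/3}=T^{-1/3+o(1)}$ is admissible in (6). It gives
$$R^*(T,C)=\Omega(T^{2/3}\Lambda^{-1/3})=T^{2/3}e^{\Omega(n)}.$$

**(b)** For $v\le1$, use Lemma 9 with $K=0$ and $q=\lfloor(8C)^{1/(d-1)}\rfloor+2$. Then
$$1\le\Lambda=1/\Delta_0\le T^{\kappa(8v)^{1/(d-1)}+o(1)}.$$
Taking $\Delta=T^{-1/3}/\Lambda$ in (6) gives $R^*(T,C)=\Omega(T^{2/3}/\Lambda)$. This proves both lower bounds.

The first upper bound follows from (a) and monotonicity in $C$. The second is Proposition 5, with $\eta$ a sufficiently small constant multiple of $v^{d/(d-1)}$.

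**(c)** In Algorithm 1 we have $m=O(n^d)$, so each batch moves at most $c'n^{d-1}$ for some constant $c'$. Take
$$b=\min\{\lfloor v/c'\rfloor,\ \lceil\log_2\log_2T\rceil\},\qquad c_2\le1/c'.$$
If $b=0$, the upper bound is trivial. Otherwise it follows from Proposition 3, because $T^{2^{-b}}\le2T^{2^{1-c_2v}}$ and $b\beta\sqrt m=o((\log T)^d)$.

For the lower bound, we apply Lemma 8 to disjoint time windows under the same $f_0$. Use Lemma 9 with $K=0$ and $q=\lfloor n/(16\kappa)\rfloor$. For large $T$, we have $\Lambda=1/\Delta_0\le T^{1/10}$ and $1\le H=O(n^d)$. Set
$$j=\lfloor8C/q^{d-1}\rfloor+1,\qquad\eta=2^{-j-3}.$$
Then $2^{-4-c_1v}\le\eta\le1/16$ for a suitable $c_1$.

If $T^\eta<2$, the claim follows from the bound $\Omega(\sqrt T)$, which holds without any movement constraint (Scarlett et al., 2017). So assume $T^\eta\ge2$. Suppose a policy within the budget has worst-case expected regret at most
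$$R=\frac{\sigma T^{1/2+\eta}}{48\sqrt H}.$$
Put $u_i=T^{1+2\eta-2^{-i}}$ for $2\le i\le j+2$. Then $u_2\ge T^{3/4}$ and $u_{j+2}=T$. For $2\le i\le j+1$,
$$u_{i+1}/u_i\ge T^{2\eta}\ge4,\qquad u_{i+1}/\sqrt{u_i}=T^{1/2+\eta}.$$

For each such $i$, take $s=\lfloor u_i\rfloor$, $s'=\lfloor u_{i+1}\rfloor$ and $\Delta=\sigma/\sqrt{8Hu_i}$. For large $T$, uniformly in $C$, we have $\Delta\le\sigma T^{-3/8}\le\Delta_0$ and $\Lambda R\le\sigma T^{1/10+9/16}\le Hu_i$. Therefore
$$\Delta^2(Hs+\Lambda R)\le\frac{\sigma^2}4,\qquad(s'-s)\Delta\ge\frac{u_{i+1}\Delta}2=\frac{\sigma T^{1/2+\eta}}{2\sqrt{8H}}\ge8R.$$
Lemma 8 applies to all $j$ windows. Hence $\mathbb E_{f_0}C_T\ge jq^{d-1}/8>C$, a contradiction. So $R^*(T,C)\ge R$, which proves the claim. ∎

Since $R^*$ is monotone in $C$, Theorem 10 locates both ends of the transition. For budgets with $\liminf C>\rho$, the regret is $T^{2/3+o(1)}$ **if and only if** $v\to0$. It is $T^{1/2+o(1)}$ **if and only if** $v\to\infty$.

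**Corollary 11.** *For the SE kernel, expected regret $\tilde O(\sqrt{\gamma_TT})$ is attainable with movement*
$$O\Big(\frac{(\log T)^{d-1}}{(\log\log T)^{d-2}}\Big).$$
*Every policy with worst-case expected regret $\sqrt T(\log T)^{O(1)}$ has worst-case expected movement of at least this order.*

*Proof.* The displayed order is $n^{d-1}\log\log T$. For sufficiency, use Proposition 3 with $b=\lceil\log_2\log_2T\rceil$, noting that $m\le4\gamma_T+1$. For necessity, Theorem 10(c) forces $2^{-4-c_1v}\log T=O(\log\log T)$, so $v=\Omega(\log\log T)$. ∎

#### 5.3.2 Theory for Matérn Kernels

**Theorem 12.** *For the Matérn kernel with any $\nu>0$, uniformly over $C\ge0$,*
$$R^*(T,C)=\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T(1+C)^{-\frac\nu{d-1}}\Big).$$
*In particular, regret $O(T^{(\nu+d)/(2\nu+d)})$ is attainable if and only if $C=\Omega(T^{(d-1)/(2\nu+d)})$.*

*Proof.* Write the movement bound of Proposition 6 as $c'2^{J(d-1)}$. If $C<c'$, stay at $x_0$. Otherwise take the largest $J\ge0$ with
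$$c'2^{J(d-1)}\le C,\qquad2^{J(2\nu+d)}\le T.$$
The expected regret is $O(T2^{-J\nu})$, and the maximality of $J$ gives the upper bound.

For the lower bound, fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$, with $\psi(0)=1$. Put $f_0=0$ and $g_z(x)=\psi(4q(x-z))$. Sobolev scaling gives $\|g_z\|_k=O(q^\nu)$. This is a hard family with $H=1$, $\Lambda=0$ and $\Delta_0=\Theta(q^{-\nu})$. Taking $q=\lfloor(8C)^{1/(d-1)}\rfloor+2$ and $\Delta=\Delta_0$ in (6) gives the second term.

The first term is due to Scarlett et al. (2017), and we recall the argument. Choose $q=\Theta(T^{1/(2\nu+d)})$ with $q^d\ge8$ and $\Delta_0^2T/q^d\le\sigma^2/4$. Under $f_0$, some cell $U_z$ receives at most $T/q^d$ samples in expectation. It receives more than $T/2$ with probability at most $1/4$. The divergence from the law under $f_0$ to the law under $\Delta_0g_z$ is at most $1/8$. By Pinsker's inequality, the same event has probability at most $1/2$ under $\Delta_0g_z$. The expected regret for that function is therefore at least $T\Delta_0/4$. ∎

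#### 5.3.3 Theory for Lipschitz Bandits

The proof of Theorem 12 uses only boundedness, a sufficiently fine grid, Lemma 1(b), and the admissibility of bumps of height $\Theta(q^{-\nu})$. All four hold with $\nu=1$ for the class of $1$-Lipschitz functions $M\to[0,1]$. Its minimax regret under budget $C$ is therefore
$$\Theta\Big(T^{\frac{d+1}{d+2}}+T(1+C)^{-\frac1{d-1}}\Big).$$
The movement needed for optimal regret is $\Theta(T^{(d-1)/(d+2)})$, compared with the bound $\tilde O(T^{(d-1)/d})$ of Chen and Al Kontar (2024).

## 6 Conclusion and Discussion of Future Work

The smoothness of the objective governs how far an optimizer must travel. For Matérn kernels, regret falls polynomially with the budget until it reaches the unconstrained rate. For the SE kernel, extrapolation gives the exponent $2/3$ with bounded movement. Improving that exponent requires movement of order $n^{d-1}$, and near-optimal regret requires a further factor of $\log\log T$.

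These results concern the Euclidean cube, a fixed dimension $d\ge2$ and a known horizon. They are asymptotic, and the large extrapolation factor makes the Cantor survey unsuitable for small experiments. The exact SE regret exponent at $C=vn^{d-1}$ for fixed $v$ remains open. Theorem 10 places it strictly between $1/2$ and $2/3$, and shows that its distance from $1/2$ is $2^{-\Theta(v)}$ for large $v$.
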